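# TESTING FOR THE PARTIAL STRUCTURAL DIMENSION WITH MANY SMALL SUBPOPULATIONS

Claude

*Autonomous unpublished manuscript*

Partial sliced inverse regression tests for dimension $d$ with a $\chi^2_{(H-C-d)(p-d)}$ distribution, where $p$, $C$ and $H$ count predictors, subpopulations and slices. This result and its extensions to unequal covariance matrices hold $C$ fixed. For fixed $p$, we construct a statistic that has the same reference distribution when $C$ grows at any rate and each subpopulation supplies at least $2d+4$ observations. We assume bounded eighth moments, well-conditioned covariance matrices, boundedly many slices per subpopulation, a nondegeneracy condition and a lower bound on the $d$th signal eigenvalue. The common covariance, linearity and constant covariance conditions are not needed for the null distribution. With a stronger eigenvalue bound, a sample-splitting version allows $p=o(C)$. Under our assumptions the number $2d+4$ cannot be lowered, and for many subpopulations of equal size both tests attain the optimal separation rate.

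*Key words and phrases.* Partial central subspace, rank test, SIR, $U$-statistic.

**1. Introduction.** In the regression of a response $Y$ on $X\in\mathbb R^p$ and a categorical predictor $W$, *partial dimension reduction* looks for a few linear combinations of $X$ that serve in all the subpopulations $w=1,\ldots,C$ defined by $W$. Chiaromonte, Cook and Li (2002) introduced this problem and derived a $\chi^2$ test for the number of combinations required. They assumed that $X$ has the same covariance matrix in every subpopulation. Ni and Cook (2006) removed that assumption, and Wen and Cook (2007) did so with an efficient method whose test statistic again has a $\chi^2$ limit.

These analyses keep $C$ and $p$ fixed and estimate the moments of each subpopulation consistently. But when $W$ labels clinics or families, or crosses several factors, $C$ can be comparable to the sample size. A subpopulation may then have fewer observations than there are predictors.

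In this article we extend the $\chi^2$ test to such data. Under the regularity conditions (R1) and (R2) of Section 3, and with $p$ fixed, the original degrees of freedom remain correct for a new statistic however fast $C$ grows. Each subpopulation must have at least $2d+4$ observations, and the $d$th signal eigenvalue must be of larger order than $\sqrt C$. If $C\to\infty$ and the eigenvalue condition fails, the test still controls its asymptotic level. With $2d+3$ or fewer observations per subpopulation, no test can separate dimension $d$ from dimension $d+1$ uniformly over these models, no matter how many subpopulations are sampled.

Section 2 reviews the original test. Section 3 introduces a measure of departure from a subspace that can be estimated without bias from $d+2$ observations. Section 4 develops the new tests, first for fixed and then for growing $p$, and Section 5 gives the lower bounds. Section 6 contains closing remarks, and the proofs are collected in the Appendix.

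**2. Partial dimension reduction.** Write $P_{\mathcal S}$ for the orthogonal projection on a subspace $\mathcal S$, and $Q_{\mathcal S}=I-P_{\mathcal S}$. The *partial central subspace* is the smallest $\mathcal S$, when there is one, for which
$$Y\perp\!\!\!\perp X\mid(P_{\mathcal S}X,W).\tag{1}$$
Let $(X_w,Y_w)$ be distributed as $(X,Y)$ given $W=w$, and let $X_w$ have mean $\mu_w$ and covariance $\Sigma_w$. We observe independent iid samples of sizes $n_w$ from the subpopulations, with $n=\sum_w n_w$. If $W$ is sampled at random, we condition on its values.

Fix in advance a partition of the range of $Y_w$ into $H_w$ slices, and let $F_w$ be the vector of indicators of the first $h_w=H_w-1$ of them. Put $H=\sum_wH_w$, $h=H-C$ and
$$\gamma_w=\operatorname{Cov}(X_w,F_w),\qquad \beta_w=\Sigma_w^{-1}\gamma_w,\qquad M=\sum_{w=1}^C n_w\beta_w\beta_w'.$$
The eigenvalues of $M$ are $\lambda_1\ge\cdots\ge\lambda_p$.

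We say that *linearity* holds for $\mathcal S$ if $\mathrm E(X_w\mid P_{\mathcal S}X_w)$ is affine for every $w$. By the argument of Li (1991), linearity and (1) give $\operatorname{Span}(M)\subseteq\mathcal S$. Under the usual coverage assumption, $\operatorname{Span}(M)$ is the whole partial central subspace. The object of inference is therefore $\operatorname{rank}(M)$.

2.1. *Testing with partial SIR.* Suppose that $\Sigma_w=\Sigma$ for all $w$. Partial sliced inverse regression (partial SIR) uses the matrix $\Theta^{(W)}$, the average over subpopulations of the covariance matrices of the standardized slice means. Its column space is $\Sigma^{1/2}\operatorname{Span}(M)$, so it has the same rank as $M$. Let $T(d)$ be $n$ times the sum of the $p-d$ smallest eigenvalues of its sample version. For comparison, we restate Proposition 4.2 of Chiaromonte, Cook and Li (2002) in the scale of $X$.

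PROPOSITION 2.1. *Let $p$, $C$ and the subpopulation distributions be fixed, with $\Sigma_w=\Sigma$ for all $w$, and let $\mathcal S=\operatorname{Span}(M)$ have dimension $d$. Suppose that* (a) *$\mathcal S$ satisfies* (1), (b) *linearity holds for $\mathcal S$ and* (c) *each $\operatorname{Cov}(X_w\mid P_{\mathcal S}X_w)$ is nonrandom. Then $T(d)$ is asymptotically $\chi^2_\nu$, where $\nu=(H-C-d)(p-d)$.*

2.2. *Illustration: many subpopulations.* Let $X_w\sim N(\mu_w,\Sigma)$ be independent of $Y_w$, so that (a)–(c) hold with $d=0$. Condition on the responses, and suppose that no slice is empty and $p\le n-C$. Then $T(0)/n$ is the trace of the product of two projections in the $(n-C)$-dimensional space of within-subpopulation contrasts. One is fixed and has rank $h$, and the other is uniformly distributed with rank $p$. Hence
$$\mathrm E\,T(0)=\frac{n}{n-C}\,ph .$$
The excess over $\nu=ph$ is an unbounded multiple of the $\chi^2_\nu$ standard deviation once $C/n^{2/3}\to\infty$.

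Here a rescaling corrects the mean. With unequal covariance matrices the difficulty is greater, because the sample version of $\Sigma_w$ is singular when $n_w\le p$. Even when it is invertible, small biases from the subpopulations can accumulate. We therefore work with exactly unbiased quantities.

**3. Departure from a subspace.** Fix the hypothesized dimension $d$, with $0\le d<p$. Let $q=p-d$, and let $\mathcal G$ be the set of $d$-dimensional subspaces of $\mathbb R^p$. Using $|\cdot|$ for the Euclidean or Frobenius norm, define
$$D(\mathcal S)=\sum_w n_w|Q_{\mathcal S}\beta_w|^2=\operatorname{tr}(Q_{\mathcal S}M),\qquad \Delta=\min_{\mathcal S\in\mathcal G}D(\mathcal S)=\sum_{j>d}\lambda_j .$$
Thus $\operatorname{rank}(M)\le d$ if and only if $\Delta=0$.

Limits are taken along sequences of models in which $C$, the $n_w$ and the distributions may all change. We assume that the following hold for all $w$, with one constant $K$.

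(R1) $2\le H_w\le K$, the eigenvalues of $\Sigma_w$ lie in $[1/K,K]$, and $\mathrm E\{u'(X_w-\mu_w)\}^8\le K$ for all unit vectors $u$.

(R2) $\operatorname{Var}\{(X_w-\mu_w)'A(F_w-\mathrm EF_w)-g(X_w)\}\ge|A|^2/K$ for all $p\times h_w$ matrices $A$ and all polynomials $g$ of degree at most two.

Condition (R2) only excludes degeneracy. Given (R1), it holds for some $K$ if $\operatorname{Cov}(F_w\mid X_w)$ is bounded below by a fixed positive multiple of $I$. It also holds for any finite collection of distributions in which $X_w$ has a density and all slices have positive probability. In that case a zero variance gives a polynomial identity on each slice, and subtracting these identities gives $A=0$.

We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $K$ and $d$, and $a\asymp b$ if also $b\lesssim a$.

For $\mathcal S\in\mathcal G$ with orthonormal basis $B$, let
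$$\xi(\mathcal S;\Sigma,\gamma)=\det(B'\Sigma B)\,\gamma-\Sigma B\operatorname{adj}(B'\Sigma B)B'\gamma ,\tag{2}$$
where adj denotes the adjugate, and $\xi=\gamma$ if $d=0$. This matrix does not depend on the choice of $B$, and its columns are orthogonal to $\mathcal S$. Up to a scalar factor, $\xi_w(\mathcal S)=\xi(\mathcal S;\Sigma_w,\gamma_w)$ is the partial covariance of $X_w$ and $F_w$ after linear regression on $B'X_w$.

Given a block of $\ell\ge d+2$ observations $(X_i,F_i)$ from subpopulation $w$, set
$$\hat\xi(\mathcal S)=\frac{\xi\big(\mathcal S;\ \sum_i(X_i-\bar X)(X_i-\bar X)',\ \sum_i(X_i-\bar X)(F_i-\bar F)'\big)}{(\ell-1)(\ell-2)\cdots(\ell-d-1)} .\tag{3}$$

PROPOSITION 3.1. *Under* (R1), *$|\xi_w(\mathcal S)|\asymp|Q_{\mathcal S}\beta_w|$, and $\hat\xi(\mathcal S)$ is a $U$-statistic of order $d+2$ with mean $\xi_w(\mathcal S)$.*

The expectation identity behind this result is classical. Dereziński, Warmuth and Hsu (2022) develop such identities for determinants and adjugates to obtain unbiased least squares estimators. Here they are applied only to the $d$ hypothesized directions and one further direction at a time, so the block length need not depend on $p$. Two independent blocks, or $2d+4$ observations, give an unbiased estimate of $|\xi_w(\mathcal S)|^2$.

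**4. Large sample testing for the rank of $M$.** Assume that $n_w\ge2d+4$ for all $w$. Choose integers $\ell_w$ with $d+2\le\ell_w\le\max(d+2,\sqrt{n_w})$, and form $b_w=\lfloor n_w/\ell_w\rfloor\ge2$ disjoint blocks of length $\ell_w$ in subpopulation $w$. From block $i$ compute
$$\eta_{wi}(\mathcal S)=\sqrt{\ell_w}\,\operatorname{vec}\hat\xi(\mathcal S),$$
and let $\hat\Omega_w(\mathcal S)$ be the sample covariance matrix of these $b_w$ vectors, with divisor $b_w-1$.

We estimate weights only if the subpopulations are large relative to their number. With $+$ denoting the Moore–Penrose inverse, put
$$\hat A_w(\mathcal S)=\begin{cases}\{\hat\Omega_w(\mathcal S)+I_{h_w}\otimes P_{\mathcal S}\}^{+},&\text{if }\min_v b_v\ge C^2,\\ I,&\text{otherwise.}\end{cases}$$
Suppressing $\mathcal S$ on the right, define
$$\Psi(\mathcal S)=\sum_w\sum_{i\ne j}\frac{\eta_{wi}'\hat A_w\eta_{wj}}{b_w-1},\qquad V(\mathcal S)=2\sum_w\sum_{i\ne j}\Big(\frac{\eta_{wi}'\hat A_w\eta_{wj}}{b_w-1}\Big)^2,\tag{4}$$
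and let $Z(\mathcal S)=\Psi(\mathcal S)/V(\mathcal S)^{1/2}$, with $0/0=0$. The test statistic is
$$T^*(d)=qh+\sqrt{2qh}\,\inf_{\mathcal S\in\mathcal G}Z(\mathcal S).\tag{5}$$

Minimizing a weighted discrepancy over subspaces follows Cook and Ni (2005) and Wen and Cook (2007). Omitting the terms $i=j$ is a standard device in high-dimensional testing [Chen and Qin (2010), Mikusheva and Sun (2022)].

4.1. *Any number of subpopulations.* The next proposition is our main result. In it, $\nu=(H-C-d)(p-d)$ as before, and $\chi^2_{\nu,\alpha}$ is the upper $\alpha$ point of $\chi^2_\nu$, with $0<\alpha<1$. Conditions on $\lambda_d$ are void throughout when $d=0$.

PROPOSITION 4.1. *Let $p$ and $d$ be fixed. Assume* (R1), (R2), *$h>d$, $n_w\ge2d+4$ for all $w$, and $C+\min_wn_w\to\infty$.*

(i) *If $\operatorname{rank}(M)=d$ and $\lambda_d/\sqrt C\to\infty$, then*
$$\sup_x\big|\Pr\{T^*(d)\le x\}-\Pr(\chi^2_\nu\le x)\big|\to0 .$$

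(ii) *If $\operatorname{rank}(M)\le d$ and $C\to\infty$, then $\limsup\Pr\{T^*(d)>\chi^2_{\nu,\alpha}\}\le\alpha$.*

(iii) *If $\Delta/\sqrt C\to\infty$, then $\Pr\{T^*(d)>\chi^2_{\nu,\alpha}\}\to1$.*

For fixed $C$, fixed distributions and proportional sample sizes, $\lambda_d$ has order $n$. Part (i) then gives the conclusion of Proposition 2.1 without common covariance or (a)–(c), at the price of (R1) and (R2). In that setting Wen and Cook (2007) already provide a $\chi^2$ test. What is new is that $C$ may grow at any rate, up to $n/(2d+4)$. The $n_w$ may then be bounded, smaller than $p$ or very unequal, and $\lambda_d/n$ may tend to zero. Conditions (a) and (b) are now used only to interpret the rank.

Mei, Wang and Yao (2026) also test a dimension with a growing number of populations. Their hypothesis concerns the linear span of the covariance matrices, and each of their samples grows in proportion to $p$.

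4.2. *Many predictors.* When $p$ grows we avoid the minimization in (5) by estimating the subspace from separate data. Cut subpopulation $w$ into $\lfloor n_w/(2d+4)\rfloor$ groups of size $2d+4$. Assign each group to a *pilot* sample or a *test* sample by an independent fair coin.

For a pilot group and a subspace with orthonormal basis $B$, define
$$\hat k(\mathcal S)=\frac{\det^2[(1,X_i'B)]_{i=1}^{d+1}}{(d+1)!},\qquad \hat r(\mathcal S)=\sum_{j=1}^{h_w}\frac{\det^2[(1,X_i'B,F_{ij})]_{i=d+2}^{2d+3}}{(d+2)!},$$
where the brackets list the rows of a square matrix. Two subspaces are compared through
$$f(\mathcal S,\mathcal T)=\hat r(\mathcal S)\hat k(\mathcal T)-\hat r(\mathcal T)\hat k(\mathcal S).$$
Let $\Phi(\mathcal S,\mathcal T)$ be the sum of these values over the pilot groups, each clipped to $[-\tau,\tau]$ with $\tau=(C/p)^{1/4}$. Let $\mathcal G_0$ be a maximal subset of $\mathcal G$ whose projections are at least $\sqrt{p/n}$ apart. The pilot estimate is
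$$\tilde{\mathcal S}=\arg\min_{\mathcal S\in\mathcal G_0}\ \max_{\mathcal T\in\mathcal G_0}\Phi(\mathcal S,\mathcal T).$$
The clipping is in the spirit of Catoni (2012), and the min–max comparison in that of Baraud, Birgé and Sart (2017).

Next, pool the test groups within each subpopulation and drop the subpopulations that have none. A dagger marks quantities computed from this sample, with $\hat A_w=I$. Set
$$T^\dagger(d)=qh^\dagger+\sqrt{2qh^\dagger}\,Z^\dagger(\tilde{\mathcal S}),\qquad \nu^\dagger=(h^\dagger-d)q .$$

PROPOSITION 4.2. *Let $d$ be fixed. Assume* (R1), (R2), *$n_w\ge2d+4$ for all $w$, and $p/C\to0$.*

(i) *If $\operatorname{rank}(M)=d$ and*
$$\frac{\lambda_d/n}{\sqrt{p/C}\,\log(C/p)}\to\infty,\tag{6}$$
*then $\Pr\{T^\dagger(d)>\chi^2_{\nu^\dagger,\alpha}\}\to\alpha$.*

(ii) *If $\Delta/\sqrt{pC}\to\infty$, then this probability tends to one.*

Subdividing the subpopulations leaves $M$ unchanged and can raise $C$ to order $n$. Thus, when $\lambda_d\gtrsim n$, part (i) yields a test with asymptotic level $\alpha$ for every $p=o(n)$, whatever the original number of subpopulations.

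**5. Limits on testing.** Let $\mathcal P_k$ be the class of models that satisfy (R1), (R2) and $\lambda_k\ge n/K$, and in which the partial central subspace exists, satisfies linearity, equals $\operatorname{Span}(M)$ and has dimension $k$. For fixed $p$, $C\to\infty$ and $n_w\ge2d+4$, Proposition 4.1 gives a test with asymptotic size $\alpha$ on $\mathcal P_d$ and power tending to one uniformly on $\mathcal P_{d+1}$. With one observation fewer, this is impossible.

PROPOSITION 5.1. *For each $d\ge0$ there is a $K$ with the following property. If $p>d$, $C\ge4d+4$ and $1\le n_w\le2d+3$ for all $w$, then every test $\varphi$ satisfies*
$$\inf_{\mathcal P_{d+1}}\mathrm E\varphi\le\sup_{\mathcal P_d}\mathrm E\varphi .$$

The case $d=0$ has a close precedent. In testing conditional independence of discrete variables, Canonne, Diakonikolas, Kane and Stewart (2018) use an unbiased estimator that needs four observations per stratum. They also match three moments to show that smaller strata can be uninformative. Our proof uses their moment-matching idea, with a construction that accommodates $d$ active directions.

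The separation rates in Section 4 are also sharp for equal sample sizes, even with standard normal predictors.

PROPOSITION 5.2. *For each $d\ge0$ there is a $K$, and for each $\varepsilon>0$ there is then a $c>0$, with the following property. Let $d<p\le C$ and $C\ge4d+4$, and let the $n_w$ be equal. For every test $\varphi$ there are two models with $X_w\sim N(0,I_p)$, both satisfying* (R1), (R2) *and $\lambda_d\ge n/K$, such that the first belongs to $\mathcal P_d$, the second has $\Delta\ge c\sqrt{pC}$, and the rejection probability under the second exceeds that under the first by at most $\varepsilon$.*

**6. Discussion.** The degrees of freedom of partial SIR remain correct with many small heterogeneous subpopulations, provided that $T(d)$ is replaced by a statistic built from unbiased estimates. The number of observations needed in each subpopulation is governed by $d$ and not by $p$.

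Several limitations remain. First, the calibration is asymptotic, and we have not studied its accuracy in finite samples. Our statistics are not affine invariant, and we make no claim of efficiency beyond the separation rate.

Second, the minimization in (5) is not convex, and the search for $\tilde{\mathcal S}$ is exponential in $p$. The proof of Proposition 4.2 applies to any pilot estimate with $D(\tilde{\mathcal S})=o_p(\sqrt{pC})$, so a faster estimate with that accuracy could be substituted.

Last, the threshold $2d+4$ refers to the classes $\mathcal P_k$. The proof of Proposition 5.1 uses some discrete predictors and does not impose (c). Narrower models, such as those with normal predictors, may admit a lower threshold.

## APPENDIX

Note that $|\beta_w|\lesssim1$, because $\beta_w'\Sigma_w\beta_w\le\operatorname{Cov}(F_w)$. We drop the subscript $w$ when no confusion can arise.

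PROOF OF PROPOSITION 3.1. We have $\xi_w(\mathcal S)=G_w(\mathcal S)\beta_w$, where
$$G_w(\mathcal S)=\det(B'\Sigma_wB)\{\Sigma_w-\Sigma_wB(B'\Sigma_wB)^{-1}B'\Sigma_w\}.$$
The quadratic form of the matrix in braces at $u$ is $\min_{v\in\mathcal S}(u-v)'\Sigma_w(u-v)$. Hence $G_w(\mathcal S)\asymp Q_{\mathcal S}$ in the nonnegative definite order, which proves the first claim.

For iid pairs $(x_i,y_i)$ of $k$-vectors, expansion of the determinants gives
$$\mathrm E\{\det(x_1,\ldots,x_k)\det(y_1,\ldots,y_k)\}=k!\det\mathrm E(x_1y_1').\tag{7}$$
Take $k=d+2$, $x_i=(1,X_i'B,u'X_i)'$ and $y_i=(1,X_i'B,a'F_i)'$. By Schur complements, $\det\mathrm E(x_1y_1')=u'\xi_wa$, and $\det(\sum_{i\le\ell}x_iy_i')$ is $\ell$ times the numerator of $u'\hat\xi a$ in (3). The Cauchy–Binet formula then shows that $u'\hat\xi a$ is the average, over all $k$-subsets of the block, of the kernel
$$\det(x_{i_1},\ldots,x_{i_k})\det(y_{i_1},\ldots,y_{i_k})/k!.\tag{8}$$
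Now apply (7). □

Let $m_w(\mathcal S)=\mathrm E\eta_{wi}(\mathcal S)$, $\zeta_{wi}=\eta_{wi}-m_w$ and $\Omega_w=\operatorname{Cov}(\zeta_{wi})$. Since $b_w\ell_w\asymp n_w$ and $\ell_w^2\lesssim n_w$, Proposition 3.1 gives
$$\sum_wb_w|m_w|^2\asymp D(\mathcal S),\qquad |m_w|^4\lesssim n_w|Q_{\mathcal S}\beta_w|^4\lesssim n_w|Q_{\mathcal S}\beta_w|^2.\tag{9}$$

LEMMA A.1. *Under* (R1) *and* (R2), *for every $\mathcal S\in\mathcal G$ and every vector $a$,*
$$\mathrm E(a'\zeta_{wi})^4\lesssim|a|^4,\qquad \mathrm E|\zeta_{wi}|^4\lesssim q^2,\qquad \Omega_w\asymp I_{h_w}\otimes Q_{\mathcal S}.$$

PROOF. The kernel (8) is translation invariant, so we may center $X$. It is a bounded sum of products over independent observations, with each observation contributing one entry of $x_i$ and one of $y_i$. For unit $u$ and $a$ it therefore has a bounded fourth moment, by (R1).

A $U$-statistic of order $k$ is an average of means of $\lfloor\ell/k\rfloor$ iid copies of its kernel [Hoeffding (1963)]. Minkowski's inequality now gives the first bound for each column of $\hat\xi$, and there are at most $K$ columns. The second bound and the upper bound on $\Omega_w$ follow because $\zeta_{wi}$ lies in the range of $I\otimes Q_{\mathcal S}$, which has dimension $qh_w$.

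For the lower bound, fix a $p\times h_w$ matrix $A$. The variance of $\sqrt\ell\operatorname{tr}(A'\hat\xi)$ is at least that of its Hájek projection. The latter equals the variance of the influence function of $\operatorname{tr}\{A'\xi(\mathcal S;\Sigma,\gamma)\}$. By (2), this influence function is
$$(X-\mu)'\tilde A(F-\mathrm EF)-g(X),\qquad \tilde A=\det(B'\Sigma B)A-B\operatorname{adj}(B'\Sigma B)B'\Sigma A,$$
where $g$ is a quadratic polynomial that collects the derivative in $\Sigma$ and a constant. Since $Q_{\mathcal S}\tilde A=\det(B'\Sigma B)Q_{\mathcal S}A$, condition (R2) bounds the variance below by a constant multiple of $|Q_{\mathcal S}A|^2$. □

LEMMA A.2. *Assume* (R1) *and* (R2), *and allow $p$ to vary. Let $\mathcal S$ be nonrandom, and compute* (4) *with nonrandom symmetric weights $A_w\asymp I$. Let $R$ and $V_0$ be the values of $\Psi$ and $V$ with $\zeta_{wi}$ in place of $\eta_{wi}$, and put*
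$$\sigma^2=2\sum_w\frac{b_w}{b_w-1}\operatorname{tr}\{(A_w\Omega_w)^2\}.$$
*Then $\sigma^2\asymp qC$. If $C+\min_w b_w\to\infty$, then $V_0/\sigma^2\to1$ in probability. If $C\to\infty$, then $R/\sigma\to N(0,1)$ in distribution. Moreover, with $D=D(\mathcal S)$,*
$$\Psi=\sum_wb_wm_w'A_wm_w+R+O_p(D^{1/2}),\qquad V^{1/2}=V_0^{1/2}+O_p(D^{1/2}).\tag{10}$$

PROOF. Direct calculation gives $\mathrm ER=0$ and $\operatorname{Var}(R)=\mathrm EV_0=\sigma^2$. Lemma A.1 gives $\sigma^2\asymp qC$ and, by conditioning on $\zeta_2$, $\mathrm E(\zeta_1'A\zeta_2)^4\lesssim q^2$.

Each subpopulation contributes to $V_0$ a bounded multiple of a $U$-statistic of order two, with variance $\lesssim q^2/b_w$. Thus $\operatorname{Var}(V_0/\sigma^2)\lesssim1/(C\min_w b_w)$.

In the fourth power of $\sum_{i\ne j}\zeta_i'A\zeta_j$, a term has mean zero unless each of its indices occurs at least twice. This leaves $O(b^4)$ terms. Each subpopulation's contribution to $R$ therefore has fourth moment $\lesssim q^2$, and Lyapunov's ratio is $O(1/C)$.

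The remainder in the expansion of $\Psi$ is $2\sum_w m_w'A_w\sum_i\zeta_{wi}$, which has mean zero and variance $\lesssim D$. Finally, $V^{1/2}$ is a Euclidean norm, so the triangle inequality gives
$$\mathrm E(V^{1/2}-V_0^{1/2})^2\lesssim\sum_w(|m_w|^4+|m_w|^2)\lesssim D$$
by (9). □

PROOF OF PROPOSITION 4.1.

*Definitions and outline.* In this proof constants may also depend on $p$. By passing to subsequences, we may assume that either $C\to\infty$, or $C$ and the $h_w$ are constant and $\min_w b_w\to\infty$. We may also assume that the weights are either always estimated or never estimated. When they are estimated, $C/\min_w b_w\to0$. When $C$ is constant, they are estimated.

Let $A_w(\mathcal S)=\{\Omega_w(\mathcal S)+I\otimes P_{\mathcal S}\}^{-1}$ if the weights are estimated, and $A_w=I$ otherwise. Define
$$x_w=\sqrt{b_w}\,m_w,\qquad z_w=b_w^{-1/2}\sum_i\zeta_{wi},\qquad \Lambda_w=\frac1{b_w-1}\sum_{i\ne j}\zeta_{wi}\zeta_{wj}'.$$
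Then
$$\frac1{b_w-1}\sum_{i\ne j}\eta_{wi}\eta_{wj}'=x_wx_w'+x_wz_w'+z_wx_w'+\Lambda_w=(x_w+z_w)(x_w+z_w)'-\hat\Omega_w.\tag{11}$$
We first expand $\Psi$ uniformly over $\mathcal G$. This excludes subspaces with large $D(\mathcal S)$ and shows that $V$ is nearly constant on the rest. We then treat the two regimes for $C$.

*Uniform bounds.* Identify $\mathcal G$ with the compact smooth manifold of rank $d$ projections. Let $\|\cdot\|$ be the supremum norm of a function on $\mathcal G$ and its derivatives up to order $r=pd+2$. The Sobolev space of order $r$ is a Hilbert space that embeds in the continuously differentiable functions. Hence independent mean zero random functions $f_w$ satisfy
$$\mathrm E\Big\|\sum_wf_w\Big\|_{1}^2\lesssim\sum_w\mathrm E\|f_w\|^2,\tag{12}$$
where $\|\cdot\|_1$ is the supremum norm of a function and its first derivatives.

With $P=P_{\mathcal S}$ and $Q=Q_{\mathcal S}$, we have $\det(B'\Sigma B)=\det(P\Sigma P+Q)$ and $B\operatorname{adj}(B'\Sigma B)B'=P\operatorname{adj}(P\Sigma P+Q)P$. The entries of $\eta_{wi}$ and $G_w$, and products of two such entries, are therefore polynomials in $P$ of bounded degree. On this finite-dimensional function space, $\|\cdot\|$ is equivalent to the maximum over a fixed finite subset of $\mathcal G$. Lemma A.1 thus gives
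$$\mathrm E\|\zeta_{wi}\|^4+\mathrm E\|z_w\|^4+\mathrm E\|\Lambda_w\|^2+b_w\mathrm E\|\hat\Omega_w-\Omega_w\|^2+\|\Omega_w\|+\|G_w\|\lesssim1.\tag{13}$$
It also gives $A_w(\mathcal S)\asymp I$, and hence $\|A_w\|\lesssim1$.

Put $\epsilon_w=\|\hat\Omega_w-\Omega_w\|$ if the weights are estimated, and $\epsilon_w=0$ otherwise. By (13), $\sum_w\mathrm E\epsilon_w^2\to0$. So $\max_w\epsilon_w=o_p(1)$ and, with probability tending to one, $\sup_{\mathcal S}|\hat A_w-A_w|\lesssim\epsilon_w$ for all $w$.

*Expansion of $\Psi$.* By (11), replacing $\hat A_w$ with $A_w$ changes $\Psi(\mathcal S)$ by at most a constant times
$$\sum_w\epsilon_w\big(|x_w|^2+\|z_w\|^2+\|\Lambda_w\|\big)=o_p(1)\{D(\mathcal S)+\sqrt C\}.$$
Here we used (9), (13), the Cauchy–Schwarz inequality and, for estimated weights, $C/(\min_w b_w)^{1/2}=o(\sqrt C)$. By (12), the function $R(\mathcal S)=\sum_w\operatorname{tr}(A_w\Lambda_w)$ satisfies $\|R\|_1=O_p(\sqrt C)$.

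For the linear term, use $G_w=Q_{\mathcal S}G_w$ to write $x_w'A_wz_w=\sqrt{n_w}\operatorname{tr}\{\beta_w'Q_{\mathcal S}\Upsilon_w(\mathcal S)\}$. The $p\times h_w$ matrix $\Upsilon_w$ is $(b_w\ell_w/n_w)^{1/2}G_w$ times the matrix form of $A_wz_w$. These matrices are independent, with mean zero and $\mathrm E\|\Upsilon_w\|^2\lesssim1$.

Let $a_w=\sqrt{n_w}(M^{1/2})^+\beta_w$. Then $\sqrt{n_w}\beta_w=M^{1/2}a_w$ and $\sum_w|a_w|^2=\operatorname{rank}(M)\le p$. By (12),
$$\Big|\sum_wx_w'A_wz_w\Big|\le|M^{1/2}Q_{\mathcal S}|\,\Big|\sum_w\Upsilon_wa_w'\Big|=O_p(1)D(\mathcal S)^{1/2}.$$
Altogether, uniformly in $\mathcal S$,
$$\Psi(\mathcal S)=\sum_wx_w'A_wx_w+R(\mathcal S)+O_p(1)D(\mathcal S)^{1/2}+o_p(1)\{D(\mathcal S)+\sqrt C\},\tag{14}$$
and the first sum is $\asymp D(\mathcal S)$.

*Distant subspaces.* Let $\Xi=\sum_wb_w^{-1}\sum_i\|\zeta_{wi}\|^4$, which is $O_p(C)$. By (9) and (14), there is a $c>0$ such that, uniformly in $\mathcal S$ and with probability tending to one,
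$$\Psi(\mathcal S)\ge cD(\mathcal S)-O_p(\sqrt C),\qquad V(\mathcal S)\lesssim\sum_w|m_w|^4+\Xi\lesssim D(\mathcal S)+\Xi .$$
Consequently, for any sequence $L\to\infty$,
$$\inf\{Z(\mathcal S):D(\mathcal S)\ge L\sqrt C\}\to\infty\quad\text{in probability}.\tag{15}$$
Since $\chi^2_{\nu,\alpha}\le qh+O(\sqrt{qh})$, taking $L=\Delta/\sqrt C$ proves (iii).

*Nearby subspaces.* In (i) and (ii), choose $\mathcal S_*\in\mathcal G$ containing $\operatorname{Span}(M)$, and write $P_*=P_{\mathcal S_*}$. In (i) with $d\ge1$, let $L=(\lambda_d/\sqrt C)^{1/3}$ and $\mathcal N=\{\mathcal S:D(\mathcal S)\le L\sqrt C\}$. In the other cases let $\mathcal N=\{\mathcal S_*\}$, on which the $m_w$ vanish.

When $\operatorname{rank}(M)=d\ge1$,
$$D(\mathcal S)\ge\lambda_d\operatorname{tr}(Q_{\mathcal S}P_*)=\lambda_d|P_{\mathcal S}-P_*|^2/2.\tag{16}$$
So on $\mathcal N$ we have $|P_{\mathcal S}-P_*|\lesssim1/L$ and $|Q_{\mathcal S}\beta_w|\lesssim1/L$. By (9), $\sum_w|m_w|^4\lesssim\sqrt C/L=o(C)$ there.

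Let $V_0$ and $\sigma^2$ be as in Lemma A.2, at $\mathcal S_*$ with weights $A_w(\mathcal S_*)$. Uniformly in $\mathcal S\in\mathcal N$ and in all indices, $\eta_{wi}'\hat A_w\eta_{wj}$ at $\mathcal S$ differs from $\zeta_{wi}'A_w\zeta_{wj}$ at $\mathcal S_*$ by at most a constant times
$$|m_w|^2+|m_w|(\|\zeta_{wi}\|+\|\zeta_{wj}\|)+o_p(1)\|\zeta_{wi}\|\|\zeta_{wj}\|.$$
The triangle and Cauchy–Schwarz inequalities give
$$\{V(\mathcal S)^{1/2}-V_0^{1/2}\}^2\lesssim\sum_w|m_w|^4+\Big(\Xi\sum_w|m_w|^4\Big)^{1/2}+o_p(1)\Xi=o_p(C).$$
Thus $V(\mathcal S)/\sigma^2\to1$ in probability, uniformly on $\mathcal N$. By (14), $\inf_{\mathcal N}\Psi=O_p(\sqrt C)$. Together with (15), this shows that in case (i)
$$\inf_{\mathcal G}Z=\sigma^{-1}\inf_{\mathcal N}\Psi+o_p(1).\tag{17}$$

*The case $C\to\infty$.* On $\mathcal N$ we have $R(\mathcal S)=R(\mathcal S_*)+o_p(\sqrt C)$, because $\|R\|_1=O_p(\sqrt C)$. In (14), the terms involving $D(\mathcal S)$ have a sum that is bounded below by $-O_p(1)$ and vanishes at $\mathcal S_*$. Hence $\inf_{\mathcal N}\Psi=R(\mathcal S_*)+o_p(\sqrt C)$.

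In case (i), Lemma A.2 and (17) give $\inf_{\mathcal G}Z\to N(0,1)$. Since $qh-\nu=qd$ is fixed and $\nu\to\infty$, both $\{T^*(d)-\nu\}/\sqrt{2\nu}$ and $(\chi^2_\nu-\nu)/\sqrt{2\nu}$ converge to $N(0,1)$. This proves (i) in this regime. In case (ii), the same argument gives $Z(\mathcal S_*)\to N(0,1)$, and $\inf_{\mathcal G}Z\le Z(\mathcal S_*)$ completes the proof of (ii).

*The case of constant $C$.* Now $\sigma^2\to2qh$ and, with probability tending to one, $\operatorname{tr}(\hat A_w\hat\Omega_w)=qh_w$ for all $\mathcal S$ and $w$. By (11) and (17),
$$T^*(d)=\inf_{\mathcal S\in\mathcal N}\sum_w(x_w+z_w)'\hat A_w(x_w+z_w)+o_p(1).$$
On $\mathcal N$, the quantities $z_w$ and $\hat A_w$ are uniformly within $o_p(1)$ of $z_w(\mathcal S_*)$ and $A_w(\mathcal S_*)$.

For $d\ge1$, let $B$ and $B_0$ be orthonormal bases of $\mathcal S_*$ and its orthogonal complement. Write subspaces near $\mathcal S_*$ as $\mathcal S=\operatorname{Span}(B+B_0\Gamma)$, with $\Gamma$ of size $q\times d$. Since $G_w(\mathcal S)(B+B_0\Gamma)=0$ and $\beta_w=BB'\beta_w$,
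$$x_w(\mathcal S)=-\sqrt{b_w\ell_w}\,\operatorname{vec}\{G_w(\mathcal S)B_0\Gamma B'\beta_w\}.$$
Let $y_w(\Gamma)$ be this expression with $G_w(\mathcal S_*)$ in place of $G_w(\mathcal S)$. The stacked vectors satisfy
$$|y(\Gamma)|^2\asymp\sum_wn_w|\Gamma B'\beta_w|^2\ge\lambda_d|\Gamma|^2,\qquad |x(\mathcal S)-y(\Gamma)|\lesssim|\Gamma|\,|y(\Gamma)| .$$
In particular, $y$ is an injective linear map. On $\mathcal N$ we have $|\Gamma|\lesssim1/L$ and $|x|\lesssim L^{1/2}$, so $x-y\to0$ uniformly. Conversely, for any fixed $\rho$, all $\Gamma$ with $|y(\Gamma)|\le\rho$ eventually correspond to points of $\mathcal N$. The minimum below is attained at a point with $|y|=O_p(1)$, and therefore
$$T^*(d)=\min_\Gamma\sum_w\big|A_w(\mathcal S_*)^{1/2}\{y_w(\Gamma)+z_w(\mathcal S_*)\}\big|^2+o_p(1).$$
This also holds for $d=0$, with $y=0$.

The stacked vector of the $A_w^{1/2}z_w$ lies in a space of dimension $qh$ and has identity covariance there. It is asymptotically normal by Lemma A.1 and Lyapunov's theorem. The minimum is its squared distance from a nonrandom subspace of dimension $qd$. The limit is thus $\chi^2_{qh-qd}=\chi^2_\nu$. □

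PROOF OF PROPOSITION 4.2.

*The test sample.* Each subpopulation is retained independently with probability at least $1/2$, so $C^\dagger\ge C/3$ with probability tending to one. Given the coins and the pilot data, Lemma A.2 applies at $\tilde{\mathcal S}$, with $\sigma^2\asymp pC$. By (10), $Z^\dagger(\tilde{\mathcal S})\to N(0,1)$ if $D^\dagger(\tilde{\mathcal S})=o_p(\sqrt{pC})$, and $Z^\dagger(\tilde{\mathcal S})\to\infty$ if $D^\dagger(\tilde{\mathcal S})/\sqrt{pC}\to\infty$ in probability.

Also $qh^\dagger-\nu^\dagger=qd=o(\sqrt{qC})$ and $D^\dagger\le D$. It therefore suffices to show that $D(\tilde{\mathcal S})=o_p(\sqrt{pC})$ in (i), and that $\min_{\mathcal G}D^\dagger\ge\Delta/5$ with probability tending to one in (ii). The first claim is trivial for $d=0$, so take $d\ge1$ in proving it.

*Moments of $f$.* Let $k_w(\mathcal S)=\det(B'\Sigma_wB)$, and let $\rho_w$ be the total residual variance from the linear regression of $F_w$ on $X_w$. By (7),
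$$\mathrm E\hat k(\mathcal S)=k_w(\mathcal S),\qquad \mathrm E\hat r(\mathcal S)=k_w(\mathcal S)\rho_w+\operatorname{tr}\{\beta_w'G_w(\mathcal S)\beta_w\}.$$
The two statistics use disjoint observations, so
$$\mathrm Ef(\mathcal S,\mathcal T)=k_w(\mathcal T)\operatorname{tr}\{\beta_w'G_w(\mathcal S)\beta_w\}-k_w(\mathcal S)\operatorname{tr}\{\beta_w'G_w(\mathcal T)\beta_w\}.\tag{18}$$

By the principal angle decomposition, given an orthonormal basis of $\mathcal T$, there is one of $\mathcal S$ within distance $|P_{\mathcal S}-P_{\mathcal T}|$ of it. Center $X$, expand the determinants and change one basis vector at a time. Each observation contributes at most two linear factors to each product, so (R1) and $f(\mathcal T,\mathcal T)=0$ give
$$\mathrm Ef(\mathcal S,\mathcal T)^4\lesssim|P_{\mathcal S}-P_{\mathcal T}|^4.\tag{19}$$
Clipping changes the mean of $f$ by at most $\tau^{-3}\mathrm Ef^4$.

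*Accuracy of the pilot estimate.* Put $s=C/p$, $\theta=\lambda_d/n\lesssim1$ and $\mathcal S_*=\operatorname{Span}(M)$. Choose $\mathcal S_0\in\mathcal G_0$ within distance $\sqrt{p/n}$ of $\mathcal S_*$. Then $D(\mathcal S_0)\lesssim p$. For $\mathcal S\in\mathcal G_0$, let $u=\sqrt{n/p}\,|P_{\mathcal S}-P_{\mathcal S_0}|$.

The points with $u\le j$ have bases that lie in a ball of radius $j\sqrt{p/n}$ in $\mathbb R^{pd}$ and are at least $\sqrt{p/n}/2$ apart. By comparison of volumes, there are at most $(1+4j)^{pd}$ of them.

Regard $\Phi(\mathcal S,\mathcal S_0)$ as a sum over all groups, each multiplied by its coin. The terms are independent and bounded by $\tau=s^{1/4}$, and by (19) their variances total $\lesssim pu^2$. Apply Bernstein's inequality with failure probability $(s+u)^{-(2d+2)p}$. These probabilities have a sum over $\mathcal G_0$ that tends to zero. Using (18) and (19), we find that with probability tending to one, for all $\mathcal S\in\mathcal G_0$,
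$$\Phi(\mathcal S,\mathcal S_0)\ge c_1D(\mathcal S)-c_2p\big\{1+s^{-3/4}u^2+u\sqrt{\log(s+u)}+s^{1/4}\log(s+u)\big\},$$
where $c_1,c_2>0$ are constants.

By (16), $D(\mathcal S)\ge\theta p(u^2/4-1/2)$, and (6) says that $\theta\sqrt s/\log s\to\infty$. Use half of $c_1D(\mathcal S)$ to absorb the term in braces. For $u>s$, that term is $\lesssim s^{-1/2}u^2=o(\theta u^2)$. For $u\le s$, completing the square leaves a deficit of at most
$$t\asymp p\big(\theta^{-1}\log s+s^{1/4}\log s\big)=o(\sqrt{pC}).$$
Thus $\Phi(\mathcal S,\mathcal S_0)\ge c_1D(\mathcal S)/2-t$ for all $\mathcal S\in\mathcal G_0$. Since $\Phi$ is antisymmetric, $\max_{\mathcal T}\Phi(\mathcal S_0,\mathcal T)\le t$. The definition of $\tilde{\mathcal S}$ now gives
$$c_1D(\tilde{\mathcal S})/2-t\le\Phi(\tilde{\mathcal S},\mathcal S_0)\le\max_{\mathcal T}\Phi(\tilde{\mathcal S},\mathcal T)\le t,$$
which proves (i).

*Signal in the test sample.* Let $M_1$ be the version of $M$ for all grouped observations, so that $M_1\ge M/2$. Let $D_1(\mathcal S)=\operatorname{tr}(Q_{\mathcal S}M_1)$ attain its minimum $\Delta_1\ge\Delta/2$ at $\mathcal S_1$. Put $N=M_1+\Delta_1I$ and $O=M^\dagger-M_1/2$. The matrix $O$ is a sum over groups of independent mean zero terms $\pm(d+2)\beta_w\beta_w'$. Since $|\beta_w|\lesssim1$,
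$$\operatorname{Var}\operatorname{tr}(Q_{\mathcal S_1}O)\lesssim\Delta_1,\qquad \mathrm E|N^{-1/2}ON^{-1/2}|^2\lesssim\frac{\operatorname{tr}(N^{-1}M_1)}{\Delta_1}\le\frac{d+1}{\Delta_1}.$$

The matrix $N^{1/2}(Q_{\mathcal S}-Q_{\mathcal S_1})N^{1/2}$ has rank at most $2d$. It is a difference of two nonnegative definite matrices, each with operator norm at most $D_1(\mathcal S)+\Delta_1\le2D_1(\mathcal S)$. Its Frobenius norm is therefore $\lesssim D_1(\mathcal S)$, and
$$\sup_{\mathcal S}|\operatorname{tr}(Q_{\mathcal S}O)|/D_1(\mathcal S)=O_p(\Delta_1^{-1/2})=o_p(1).$$
So $D^\dagger=\{1/2+o_p(1)\}D_1$ uniformly, which proves (ii). □

PROOF OF PROPOSITION 5.1. All responses below are binary, with $F=Y$ and success probabilities given $X$ in $[1/4,3/4]$. Hence (R2) follows from (R1). Let $e_j$ denote the coordinate vectors.

*Anchors.* If $d\ge1$, the first $\lfloor C/2\rfloor$ subpopulations are *anchors*. In these, $X\sim N(0,I_p)$ and
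$$\Pr(Y=1\mid X)=\tfrac12+\tfrac14\operatorname{sign}(e_j'X),$$
where $j$ cycles through $1,\ldots,d$. Each $j$ is used at least twice. The slope of an anchor is $e_j/\sqrt{8\pi}$, and every subspace satisfying (1) must contain its direction. If $d=0$ there are no anchors.

*A line of distributions.* Let $u_1,\ldots,u_{d+1}$ be the vertices of a simplex in $\mathbb R^d$ with centroid $u_0=0$. Put $c_0=-(d+1)$ and $c_j=1$ for $j\ge1$. Up to scale, $(c_j)$ is the only affine dependence among the $u_j$. Thus numbers $v_j$ are an affine function of $u_j$ exactly when $\sum_jc_jv_j=0$.

Choose distinct nonzero $a_0,\ldots,a_{d+1}\in[-1/2,1/2]$ with sum zero. For $|t|\le1$ set $\pi_j(t)=(1+a_jt)/(d+2)$. Let $\mathsf T$ be the Chebyshev polynomial with $\mathsf T(\cos\vartheta)=\cos\{(d+2)\vartheta\}$. By partial fractions, there are affine functions $\omega_j$ and a constant $\kappa>0$ such that $|\omega_j|\le\pi_j/2$ on $[-1,1]$ and
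$$\sum_{j=0}^{d+1}c_j\frac{\omega_j(t)}{\pi_j(t)}=\frac{\kappa\,\mathsf T(t)}{\prod_j(1+a_jt)}.\tag{20}$$

Define a distribution $\mathsf P_t$ as follows. The pair $(J,U)\in\{0,\ldots,d+1\}\times\mathbb R$ has density $\phi(v)\{\pi_j(t)+\omega_j(t)\operatorname{sign}(v)\}$, where $\phi$ is the standard normal density. The vector $X$ consists of $u_J$, then $U$, then $p-d-1$ independent standard normal coordinates. Given $(J,X)$, the response is Bernoulli with mean $3/4$ if $J=0$ and $1/4$ otherwise. The distribution $\mathsf P_t$ is affine in $t$, and $\mathrm E(U\mid J=j)=\sqrt{2/\pi}\,\omega_j(t)/\pi_j(t)$.

*The null models.* Give each remaining subpopulation a distribution $\mathsf P_t$ with $\mathsf T(t)=0$, and let $\mathcal S=\operatorname{Span}(e_1,\ldots,e_d)$. By (20), $\mathrm E(U\mid J)$ is affine in $u_J$, so linearity holds for $\mathcal S$. For $d\ge1$, (1) holds because $u_J$ determines $J$. For $d=0$, it holds because the two conditional laws of $U$ have equal means and so coincide.

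The anchors show that $\mathcal S$ is the partial central subspace, that it equals $\operatorname{Span}(M)$, and that $\lambda_d\gtrsim C\gtrsim n$. Only finitely many values of $t$ occur, and each gives a nonsingular covariance matrix. So these models belong to $\mathcal P_d$ for a $K$ depending only on $d$.

*The alternative models.* Now use values of $t$ with $\mathsf T(t)=\pm1$. Let $\epsilon$ be the residual from the linear regression of $Y$ on $(1,u_J)$, and let $\epsilon_j=\mathrm E(\epsilon\mid J=j)$. The normal equations make $(\pi_j\epsilon_j)$ a multiple of $(c_j)$. The multiple is nonzero because $\mathrm E(Y\mid J)$ is not affine in $u_J$. By (20),
$$\operatorname{Cov}(\epsilon,U)=\sum_j\pi_j\epsilon_j\,\mathrm E(U\mid J=j)\ne0 .$$
The slope under $\mathsf P_t$ therefore lies in $\mathcal S'=\operatorname{Span}(e_1,\ldots,e_{d+1})$ and has a nonzero coordinate along $e_{d+1}$. With the anchors, this gives $\operatorname{Span}(M)=\mathcal S'$ and $\lambda_{d+1}\gtrsim n$. Linearity and (1) hold for $\mathcal S'$.

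For $d=0$ these models belong to $\mathcal P_1$. For $d\ge1$, replace the direction $e_1$ of one anchor by $e_1\cos\delta+e_{d+1}\sin\delta$, with $\delta>0$ small. The anchor directions then span $\mathcal S'$, which becomes the partial central subspace, and the models belong to $\mathcal P_{d+1}$. The effect of this change on the distribution of the data vanishes in total variation as $\delta\to0$.

*Matching the mixtures.* In each remaining subpopulation, independently draw $k$ uniformly from $\{0,\ldots,2d+3\}$ and set $t=\cos\vartheta$. Take $\vartheta=\pi(k+1/2)/(d+2)$ for the null and $\vartheta=\pi k/(d+2)$ for the alternative. These choices give $\mathsf T(t)=0$ and $\mathsf T(t)=\pm1$, respectively.

The density of $n_w\le2d+3$ observations from $\mathsf P_t$ is a trigonometric polynomial in $\vartheta$ of degree at most $2d+3$. Its average over any $2d+4$ equally spaced angles is its constant term. At $\delta=0$ the two mixtures therefore give the same distribution for the entire data set. Average $\varphi$ over each mixture and let $\delta\to0$. □

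PROOF OF PROPOSITION 5.2. We use the second moment method [Ingster and Suslina (2003)]. Keep the anchors of the preceding proof. In each remaining subpopulation let $X\sim N(0,I_p)$ and
$$\Pr(Y=1\mid X)=\{1+\delta\operatorname{sign}(v_w'X)\}/2 .$$
The first $d$ coordinates of $v_w$ are zero, and the other $q$ are independent random signs divided by $\sqrt q$. Taking $\delta=0$ gives a model in $\mathcal P_d$. For the alternative take $n_w\delta^2=a\sqrt{q/C}$, with $0<a\le1/4$, so that $\delta\le1/2$.

The slope in these subpopulations is $\delta v_w/\sqrt{2\pi}$. Thus $M$ is block diagonal. The eigenvalues of its leading $d\times d$ block are $\gtrsim n$, and the trace of the other block is $\asymp a\sqrt{qC}\le an$. For small $a$, it follows that $\Delta\asymp a\sqrt{pC}$ for every choice of the signs.

Let $v$ and $\tilde v$ be independent copies of $v_w$. The variable $v'\tilde v$ is symmetric, and $|(2/\pi)\arcsin x|\le|x|$. The null second moment of the mixture likelihood ratio for one subpopulation is therefore
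$$\mathrm E\{1+\delta^2(2/\pi)\arcsin(v'\tilde v)\}^{n_w}\le\mathrm E\cosh(n_w\delta^2v'\tilde v)\le\exp\Big(\frac{n_w^2\delta^4}{2q}\Big)=\exp\Big(\frac{a^2}{2C}\Big).$$
The total variation distance between the null and the alternative mixture is at most $(e^{a^2/2}-1)^{1/2}$, which is below $\varepsilon$ for small $a$. Some choice of the signs then gives the required model. □
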